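# Bounding Nonresponse Bias When Response Aversion Changes Between Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonresponse corrections that use repeated data requests as instruments assume that each subject's aversion to responding is fixed over time. We drop this assumption in the normal selection model and leave the serial correlation of aversion unrestricted. A correction that compares the first period with any later period still has the right sign, but it is too small unless aversion is fixed. A new inequality for Gaussian surface area bounds the remaining bias for any number of requests, and with two requests and a binary outcome the resulting interval is the sharp identified set. For every number of requests, the correction can fit the data exactly and still miss almost all of the bias.

## 1 Introduction

A reminder can persuade someone who was unwilling to answer a survey. It can also reach someone on a better day. Corrections that rank subjects by response timing and extrapolate to nonrespondents allow only the first possibility. Harris, Eckhardt, and Goldfarb (2024), henceforth HEG, make this restriction explicit. They organize accumulated requests and responses as a panel and use requests as instruments in the models of Heckman (1979) and Van de Ven and Van Praag (1981). Their Condition 3b requires that willingness to answer a given number of requests be the same in every period, and they caution that delayed responses make this doubtful. We ask what their correction estimates when the condition fails, and how far it can be from the truth.

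The answer comes from geometry. With normal errors, nonrespondents occupy a polyhedron with one constraint per request, and selection bias is governed by its Gaussian surface area. The inverse Mills ratio treats the polyhedron as a half-space. This is exact after one request. Afterward it understates the bias, because half-spaces have the least surface area among sets of given probability. Limiting the understatement requires an inequality in the opposite direction. We prove that, among all ways for a later request to collect a given number of respondents, a two-dimensional wedge adds the most surface area.

Peress (2010), Behaghel et al. (2015), and Lafférs, Mintal, and Sutóris (2026) also work with a single ranking of subjects. Dutz et al. (2021) add a second dimension of heterogeneity using randomized incentives. Alho (1990) and Miao et al. (2025) instead obtain point identification by equating odds ratios across contact attempts. The closest model to ours is that of Chen, Li, and Qin (2018), who give callbacks their own correlated normal errors and estimate a normal outcome regression by maximum likelihood. To our knowledge, no earlier work signs or bounds the error of the single-ranking correction over all serial correlation structures. Our bounds need no covariates, incentives, or randomized requests.

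Theorem 1 compares every admissible response process with two explicit benchmarks. Theorems 2 and 3 convert the comparison into bounds on the population mean, one of which is the HEG correction itself. Section 2.5 treats pooled estimators and specification tests. In Section 3, we find that HEG's two-request estimate of the gender gap in entrepreneurial intentions is the upper end of an identified set.

## 2 Correcting Nonresponse With Changing Aversion

Every subject is scheduled to receive one request in each period $t=1,\dots,T$, with $T\ge2$, and responds at most once. We suppress subject indices. The requested variable is $Y^*$, with mean $\mu$. The response period is $\tau$, with $\tau=\infty$ for nonrespondents. The panel reveals

$$
p_t=\Pr(\tau=t),\quad \bar p_t=\Pr(\tau\le t),\quad m_t=\mathbb E[Y^*\mid\tau=t],\quad \bar m_t=\mathbb E[Y^*\mid\tau\le t].
$$

Here $m_t$ is the estimand that HEG interpret as a local average response, and $\bar m_t$ is the mean retained response among respondents.

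Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $\lambda=\phi/\bar\Phi$, and recall that $0<\lambda'<1$. Set $z_t=\bar\Phi^{-1}(\bar p_t)$.

### 2.1 Modeling Changing Aversion

In HEG's model, a subject with aversion percentile $U_t$ is willing to respond to $t$ requests if $U_t\le P(t)$. Put $V_t=\bar\Phi^{-1}(U_t)$ and $c_t=\bar\Phi^{-1}(P(t))$, so that

$$
\tau=\min\{t:V_t\ge c_t\}.
$$

Aversion is *fixed* if $V_1=\dots=V_T$, in which case $c_t=z_t$. In general only $c_1=z_1$ is known, since a later response may reflect either a lower threshold or a higher draw.

### 2.2 Bounding Assumptions

We keep the normal selection model and let $\epsilon$ denote its outcome error.

**Condition 1 (Intertemporal Normality):** The vector $(\epsilon,V_1,\dots,V_T)$ is jointly normal with standard margins, and $\operatorname{Corr}(\epsilon,V_t)=\rho\in(-1,1)$ for every $t$.

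HEG's parametric specification imposes this bivariate distribution in each period. We replace fixed aversion by joint normality across periods. The correlations among the $V_t$ may be negative, nonstationary, or singular.

We next require that reminders not discourage response, and that each period produce some data.

**Condition 2 (Monotonicity):** $c_1\ge c_2\ge\dots\ge c_T$.

**Condition 3 (Observed Relevance):** $p_t>0$ for every $t$, and $\bar p_T<1$.

Equal thresholds are allowed, so a reminder may work solely by offering another occasion to respond. Finally, selection affects answers only through $\epsilon$.

**Condition 4 (Exclusion):** Respondents report $Y^*$, which is integrable, and $\mathbb E[Y^*\mid\epsilon,V_1,\dots,V_T]=g(\epsilon)$ for a nondecreasing, nonconstant function $g$.

The *binary specification* is $Y^*=1(\beta+\epsilon\ge0)$. The *linear specification* is $g(e)=\mu+\sigma e$ with $\sigma>0$. If $\rho=0$, every $m_t$ equals $\mu$. If $\rho<0$, we can reverse the outcome. We therefore state results for $\rho>0$. Theorem 1 implies that the sign of $\rho$ is identified, since it equals the sign of $m_1-m_t$ for every $t\ge2$.

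### 2.3 Comparison With Two Benchmarks

Fix $t\ge2$. Both benchmarks have the same $\rho$, $g$, and $c_1$ as the true process.

The *fixed-aversion benchmark* has a single draw and thresholds $z_1,\dots,z_T$. Its mean retained response is

$$
\bar m_t^{\rm fix}=\mathbb E[g(\epsilon)\mid V_1\ge z_t].
$$

The *second-chance benchmark* has two periods with response rates $p_1$ and $p_t$, and the lowest serial correlation compatible with our conditions. To construct it, let

$$
J(c,d,r)=\Pr(X\ge c,\ X'<d),
$$

where $(X,X')$ is standard bivariate normal with correlation $r$. As $r$ rises from $-1$ to $1$, this function falls continuously and strictly from $\min\{\bar\Phi(c),\Phi(d)\}$ to $(\Phi(d)-\Phi(c))^+$.

If $p_t<p_1$, define $r_t\in(-1,1)$ by $J(c_1,c_1,r_t)=p_t$. Otherwise set $r_t=-1$. The benchmark's serial correlation $r^*$ and second threshold $c^*$ are given by

$$
r^*=\max\{r_t,\ 2\rho^2-1\},\qquad J(c^*,c_1,r^*)=p_t. \tag{1}
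$$

The constraint $r^*\ge2\rho^2-1$ makes the covariance matrix positive semidefinite, and $r^*\ge r_t$ ensures $c^*\le c_1$. Let $m_t^{\rm sc}$ be the mean outcome of this benchmark's second-period respondents.

**Theorem 1:** *If Conditions 1–4 hold with $\rho>0$, then for every $t\ge2$:*

*a. $\bar m_t\ge\bar m_t^{\rm fix}$, with equality if and only if $V_1=\dots=V_t$ almost surely.*

*b. $m_t\le m_t^{\rm sc}<m_1$.*

The proof uses the following lemma, which we establish in Appendix A. Part c contains the main difficulty.

**Lemma 1:** *Let $W_1,\dots,W_t$ be jointly normal with standard margins, and let $0=\delta_1\le\dots\le\delta_t$. Define*

$$
Q_t(y)=\Pr(W_u<y-\delta_u\text{ for all }u\le t),\qquad G_t=Q_{t-1}-Q_t.
$$

*a. The function $\Phi^{-1}(Q_t(y))-y$ is nondecreasing.*

*b. For every $\delta\le\delta_t$, the ratio $G_t(y)/\bar\Phi(y-\delta)$ is nondecreasing.*

*c. Let $G^*(y)=J(y-\delta,y,\eta)$, where either $\delta=0$ and $|\eta|<1$, or $\delta\ge0$ and $\eta=-1$. If $G_t(y_0)>G^*(y_0)$, then $G_t\ge G^*$ on $[y_0,\infty)$.*

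*Proof of Theorem 1.* Write $V_u=\rho\epsilon+\omega W_u$, where $\omega=\sqrt{1-\rho^2}$ and $W$ is independent of $\epsilon$. Set $y=(c_1-\rho\epsilon)/\omega$ and $\delta_u=(c_1-c_u)/\omega$. Given $\epsilon$, the events $\tau=1$, $\tau=t$, and $\tau>t$ have probabilities $\bar\Phi(y)$, $G_t(y)$, and $Q_t(y)$.

Suppose a bounded function $f$ has $\mathbb E[f(y)]=0$, is nonpositive below some point, and is nonnegative above it. Since $g(\epsilon)$ is nonincreasing in $y$, subtracting its value at that point gives

$$
\mathbb E[g(\epsilon)f(y)]\le0. \tag{2}
$$

Because $g$ is nonconstant, the inequality is strict if $f(y)\ne0$ for all large $|y|$.

For part a, take $f(y)=Q_t(y)-\Phi(y-\delta)$ with $\delta=(c_1-z_t)/\omega$. It has mean zero, and the left side of (2) is $\bar p_t(\bar m_t^{\rm fix}-\bar m_t)$. By Lemma 1a, the continuous function $f$ has the sign of a nondecreasing function. Hence (2) holds, and it is strict unless $f\equiv0$.

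If $f\equiv0$, then $\max_{u\le t}(W_u+\delta_u)$ is $N(\delta,1)$. The bounds $\bar\Phi(y-\delta_t)\le\bar\Phi(y-\delta)\le t\,\bar\Phi(y-\delta_t)$ hold for all $y$ and force $\delta=\delta_t$. The maximum therefore equals $W_t+\delta_t$ almost surely. Each $W_u-W_t$ is then a centered normal variable that is bounded above, so it is zero. The converse is immediate.

For part b, the benchmark's conditional probability of a second-period response is $G^*(y)$, with $\delta=(c_1-c^*)/\omega$ and $\eta=(r^*-\rho^2)/\omega^2$. By (1), one of the two cases of Lemma 1c applies. Taking $f=G_t-G^*$ in (2) gives $m_t\le m_t^{\rm sc}$.

Finally, $G^*/\bar\Phi$ is nondecreasing by Lemma 1b applied to the benchmark. It is positive somewhere, and it tends to zero at $-\infty$ because $G^*\le\Phi$. Thus $f=G^*/p_t-\bar\Phi/p_1$ satisfies the strict form of (2), so $m_t^{\rm sc}<m_1$. ∎

### 2.4 Population Mean Bounds and Proofs

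Consider first the binary specification. For a candidate correlation $x\in(0,1)$, let $\beta(x)$ be the unique intercept that reproduces $m_1$, and put $\mu(x)=\Phi(\beta(x))$. The true mean is $\mu(\rho)$. Let $\bar m_t^{\rm fix}(x)$ and $m_t^{\rm sc}(x)$ be the benchmark predictions at $(\beta(x),x)$. All three functions can be computed from $m_1$ and the response rates.

**Theorem 2:** *Suppose Conditions 1–4 hold in the binary specification, with $\rho>0$ and every $m_t>0$. For each $t\ge2$, the equations*

$$
\bar m_t^{\rm fix}(\rho_t^{\rm fix})=\bar m_t,\qquad m_t^{\rm sc}(\rho_t^{\rm sc})=m_t
$$

*have unique solutions in $(0,1)$. They satisfy $\rho_t^{\rm fix}\le\rho\le\rho_t^{\rm sc}$ and*

$$
\mu(\rho_t^{\rm sc})\ \le\ \mu\ \le\ \mu(\rho_t^{\rm fix})\ <\ \bar m_t. \tag{3}
$$

*The middle inequality is strict unless $V_1=\dots=V_t$ almost surely. If $T=2$, the sharp identified set for $\mu$ is $[\mu(\rho_2^{\rm sc}),\mu(\rho_2^{\rm fix})]$.*

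The probit selection model fitted to periods $1$ and $t$ has four parameters and matches four probabilities. Its estimand is therefore $\mu(\rho_t^{\rm fix})$. By (3), this correction moves the respondent mean toward the truth and never passes it.

*Proof.* We first show that all three functions of $x$ are strictly decreasing, using the argument of the Neyman–Pearson lemma. Take any model satisfying our conditions with first threshold $c_1$ and parameters $(\beta(x),x)$. For $0<x'<x$, replace $\epsilon$ by

$$
\epsilon'=(x'/x)\epsilon+\sqrt{1-(x'/x)^2}\,\xi,
$$

where $\xi$ is an independent standard normal, and replace the intercept by $\beta(x')$. The new model has correlation $x'$ and the same $\tau$. Define

$$
\psi(e)=1(\beta(x)+e\ge0)-\Pr(\beta(x')+\epsilon'\ge0\mid\epsilon=e).
$$

This function is negative below $e_0=-\beta(x)$ and positive above it. Both models reproduce $m_1$, so $\mathbb E[\psi(\epsilon)1(\tau=1)]=0$.

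Let $E$ be the event $\tau=t$, the event $\tau\le t$, or the whole population. The ratio $L(e)=\Pr(E\mid\epsilon=e)/\Pr(\tau=1\mid\epsilon=e)$ is continuous. It is nonincreasing by Lemma 1b and nonconstant as in the preceding proof. Therefore

$$
\mathbb E[\psi(\epsilon)1_E]=\mathbb E\big[\psi(\epsilon)\{L(\epsilon)-L(e_0)\}1(\tau=1)\big]<0.
$$

The replacement thus strictly raises the mean outcome on $E$. Applied to the fixed-aversion benchmark, this shows that $\mu(x)$ and $\bar m_t^{\rm fix}(x)$ are strictly decreasing. Applied to the second-chance benchmark, it produces a model with correlation $x'$ whose second-period mean exceeds $m_t^{\rm sc}(x)$. By Theorem 1b, that mean is at most $m_t^{\rm sc}(x')$. So $m_t^{\rm sc}$ is strictly decreasing too.

All three functions are continuous. Theorem 1 gives $\bar m_t^{\rm fix}(\rho)\le\bar m_t<m_1$, and $\bar m_t^{\rm fix}(x)\to m_1$ as $x\downarrow0$. This locates $\rho_t^{\rm fix}$ in $(0,\rho]$, with the equality case given by Theorem 1a.

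Theorem 1 also gives $m_t^{\rm sc}(\rho)\ge m_t$. As $x\uparrow1$, we have $-\beta(x)\to\bar\Phi^{-1}(m_1p_1)>c_1$, and so

$$
p_t\,m_t^{\rm sc}(x)\le\mu(x)-m_1p_1\to0.
$$

This locates $\rho_t^{\rm sc}$ in $[\rho,1)$. The first two inequalities in (3) follow. The last holds because, in the fitted fixed-aversion model, $\mathbb E[Y^*\mid V_1]$ is strictly increasing.

For sharpness, let $T=2$ and $x\in[\rho_2^{\rm fix},\rho_2^{\rm sc}]$. Use the intercept $\beta(x)$ and raise the serial correlation $r$ from $\max\{r_2,2x^2-1\}$ to $1$, choosing $c_2$ to keep $J(c_2,c_1,r)=p_2$. Every model on this path satisfies our conditions and reproduces $(p_1,p_2,m_1)$. Its second-period mean varies continuously. It starts weakly above $m_2$ because $x\le\rho_2^{\rm sc}$, and ends weakly below $m_2$ because $x\ge\rho_2^{\rm fix}$. Some model on the path therefore reproduces $(p_1,p_2,m_1,m_2)$, which determines the entire observable distribution. ∎

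The linear specification gives explicit bounds. For $p_t<p_1$, define $a_t>0$ and $\theta_t$ by

$$
\frac1\pi\int_0^{a_t}\frac{e^{-c_1^2(1+w^2)/2}}{1+w^2}\,dw=p_t,\qquad
\theta_t=\frac{\phi(c_1)\{2\Phi(a_tc_1)-1\}}{p_t}. \tag{4}
$$

Owen's (1956) formula states that the left side of the first equation is $J(c_1,c_1,r)$ when $a_t=\sqrt{(1-r)/(1+r)}$. Thus $a_t$ is a reparameterization of $r_t$.

**Theorem 3:** *Suppose Conditions 1–4 hold in the linear specification, with $\rho>0$ and $p_t<p_1$. Then $\theta_t<\lambda(c_1)$ and*

$$
m_1-\lambda(c_1)\frac{m_1-m_t}{\lambda(c_1)-\theta_t}
\ \le\ \mu\ \le\
m_1-\lambda(c_1)\frac{m_1-\bar m_t}{\lambda(c_1)-\lambda(z_t)}. \tag{5}
$$

*The upper bound is attained under fixed aversion and does not require $p_t<p_1$. The lower bound is attained by the second-chance benchmark whenever $2\rho^2-1\le r_t$.*

*Proof.* Put $b=\sigma\rho$. Gaussian integration by parts gives

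$$
m_1=\mu+b\lambda(c_1),\qquad \bar m_t^{\rm fix}=\mu+b\lambda(z_t),\qquad
m_t^{\rm sc}=\mu-\frac b{p_t}(J_c+J_d)(c^*,c_1,r^*),
$$

where subscripts on $J$ denote partial derivatives. By Lemma A.1 and the derivative formulas in its proof,

$$
-(J_c+J_d)(c^*,c_1,r^*)\le-(J_c+J_d)(c_1,c_1,r_t)=p_t\theta_t,
$$

with equality when $2\rho^2-1\le r_t$. Since $\theta_t$ does not depend on $\rho$, applying Theorem 1b to a benchmark with small $\rho$ shows that $\theta_t<\lambda(c_1)$. For the true process, Theorem 1 now gives

$$
m_1-m_t\ge b\{\lambda(c_1)-\theta_t\},\qquad m_1-\bar m_t\le b\{\lambda(c_1)-\lambda(z_t)\}.
$$

Substituting these bounds on $b$ into $\mu=m_1-b\lambda(c_1)$ proves (5). ∎

The upper bound is the Heckman two-step estimand from periods $1$ and $t$. Denoting it by $\mu^{H}$ when $t=2$, we can rewrite (5) as

$$
1\ \le\ \frac{m_1-\mu}{m_1-\mu^{H}}\ \le\ K(p_1,p_2)\equiv\frac{\bar p_2}{p_2}\cdot\frac{\lambda(c_1)-\lambda(z_2)}{\lambda(c_1)-\theta_2}. \tag{6}
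$$

The true bias of first-period respondents is between one and $K$ times the estimated bias. The factor $K$ is best possible and depends only on two response rates.

### 2.5 Practical Considerations Regarding the Bounds

#### 2.5.1 Sensitivity to the Distribution of Aversion

Normality in each period separately is not enough. In the binary specification with $c_2=c_1$, let $W_2=W_1$ when $Y^*=0$, and let $W_2$ be an independent standard normal draw when $Y^*=1$. Both periods have the required bivariate normal distribution, but $m_2=1>m_1$ even when $\rho>0$. Joint normality prevents the persistence of aversion from depending on the answer.

#### 2.5.2 Sensitivity to Pooling Periods

With $T>2$, the bounds can be intersected over $t$. We do not claim that the intersection is sharp. Nor do our theorems sign the error of an estimator that pools many periods, or that omits the first period. For the two-step estimator, both cases are covered when aversion has a random-effects structure and reminders only offer further occasions to respond.

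**Proposition 1:** *Suppose Conditions 1–4 hold in the linear specification with $\rho>0$, all thresholds are equal, and all serial correlations equal some $r\in[0,1)$. For any two or more periods and any positive weights, the least squares regression of $\bar m_t$ on $\lambda(z_t)$ has intercept at least $\mu$.*

This intercept is the pooled two-step estimand with request indicators as instruments. The proof is in Appendix B.

#### 2.5.3 Limits of Specification Tests

Theorem 1 is testable when $T>2$, because every later $m_t$ must lie on the same side of $m_1$. HEG propose a different test, which asks whether later responses follow the curve fitted to the first two requests. Passing that test does not establish fixed aversion, however many requests are sent.

**Proposition 2:** *For every $T\ge2$ and $\zeta\in(0,1)$, there is a binary model satisfying Conditions 1–4 with $\mu<\zeta$ whose observable distribution is identical to that of a fixed-aversion model with mean above $1-\zeta$.*

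The construction, in Appendix B, uses very low response rates. Theorem 2 gives the exact extent of the ambiguity at any response rates when $T=2$.

## 3 Application: The Wisconsin and Norway Surveys

We use the rounded statistics published by HEG and ignore sampling error, so the calculations are illustrative. Table 1 evaluates (6). The possible undercorrection is modest when the reminder collects few responses relative to the first request. It is large when the two collect similar numbers.

**Table 1: Largest Ratio of True Bias to Estimated Bias**

| Survey | $p_1$ | $p_2$ | $K(p_1,p_2)$ |
|---|---|---|---|
| Wisconsin, fall 2015 | 0.16 | 0.03 | 1.13 |
| Wisconsin, fall 2020 | 0.08 | 0.04 | 1.46 |
| Wisconsin, spring 2020 | 0.06 | 0.05 | 2.64 |
| Norway in Corona Times | 0.38 | 0.07 | 1.14 |

*Notes:* Response rates are from HEG's appendix tables. The ratios refer to the linear specification.

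HEG's two-request specification reduces the gender gap in entrepreneurial intentions from 20 to 12 percentage points, with positive selection for men and negative selection for women. If our conditions hold for each gender, Theorem 2 makes the corrected male mean an upper bound and the corrected female mean a lower bound. The two errors reinforce each other, and 12 points is the largest gap compatible with those data. HEG's preferred estimate of 18 points adds covariates and pools up to seven requests, so this conclusion does not apply to it.

For the Norway survey, (5) gives $[3018,\,3107]$ for mean earnings before the lockdown and $[3020,\,3113]$ afterward. The upper endpoints reproduce HEG's two-step estimates. The administrative means are 3095 and 2981. The first lies inside its interval and the second lies 39 below its interval, against reported standard errors of about 300.

## 4 Conclusion

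In the normal selection model, requests remain informative when aversion changes over time. They identify the direction of nonresponse bias. The usual correction based on the first period and a later period gives a lower bound on its magnitude, and the second-chance benchmark gives an upper bound from the same data. Researchers who cannot defend fixed aversion can report both. The sharp identified set with three or more requests remains open.

## Appendix A: Gaussian Comparison Inequalities

Let $\gamma$ be standard Gaussian measure on $\mathbb R^n$ and $B$ the unit ball. We use three published results.

- **Isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). For Borel $A$ and $x\ge0$, we have $\Phi^{-1}(\gamma(A+xB))\ge\Phi^{-1}(\gamma(A))+x$.
- **Ehrhard (1983).** The map $A\mapsto\Phi^{-1}(\gamma(A))$ is concave under Minkowski convex combinations of convex sets.
- **Bobkov (1997).** For locally Lipschitz $h:\mathbb R\to\mathbb R$,

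$$
\int_{\mathbb R}\phi(v)\phi(h(v))\sqrt{1+h'(v)^2}\,dv\ \ge\ \phi\!\left(\Phi^{-1}\!\left(\int_{\mathbb R}\phi(v)\Phi(h(v))\,dv\right)\right). \tag{A.1}
$$

Direct integration shows that (A.1) is an equality for affine $h$.

Jointly normal variables $Z_u$ with standard margins can be written as inner products of unit vectors with a standard Gaussian vector. The first two results therefore imply that $H(b)=\Phi^{-1}(\Pr(Z_u<b_u\text{ for all }u))$ satisfies

$$
H\text{ is concave},\qquad H(b+x\mathbf 1)\ge H(b)+x\quad\text{for }x\ge0. \tag{A.2}
$$

### A.1 Two Coordinates

For $\Delta\in(0,1)$, let

$$
\Omega_\Delta=\{(c,d):\ \Phi(d)-\Phi(c)<\Delta<\min\{\bar\Phi(c),\Phi(d)\}\}.
$$

These are exactly the pairs for which $J(c,d,r)=\Delta$ has a solution $r\in(-1,1)$. Let $D_\Delta(c,d)=-(J_c+J_d)$, evaluated at that solution.

**Lemma A.1:** *If $(c,d)$ and $(c',d')$ belong to $\Omega_\Delta$, with $c\le c'$ and $d\le d'$, then $D_\Delta(c,d)\le D_\Delta(c',d')$.*

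*Proof.* Put $s=\sqrt{1-r^2}$, $k_1=(d-rc)/s$, and $k_2=(c-rd)/s$. Then

$$
F\equiv-J_c=\phi(c)\Phi(k_1),\qquad \Gamma\equiv J_d=\phi(d)\bar\Phi(k_2),
$$

$$
\varphi\equiv-J_r=\phi(c)\phi(k_1)/s=\phi(d)\phi(k_2)/s.
$$

Along $J=\Delta$, the derivatives of $r$ with respect to $c$ and $d$ are $-F/\varphi$ and $\Gamma/\varphi$. Let $\partial_+$ denote $\partial_c+\partial_d$ at fixed $r$. The chain rule gives

$$
\frac{\partial D_\Delta}{\partial c}=F\,\partial_+\log\frac F\varphi,\qquad
\frac{\partial D_\Delta}{\partial d}=\Gamma\,\partial_+\log\frac\varphi\Gamma.
$$

Both derivatives are positive, because $F/\varphi=s/\lambda(-k_1)$, $\varphi/\Gamma=\lambda(k_2)/s$, and $\partial_+k_1=\partial_+k_2=(1-r)/s>0$. The set $\Omega_\Delta$ is convex in the coordinates $(\Phi(c),\Phi(d))$, so it contains a coordinatewise nondecreasing path between the two points. ∎

### A.2 Any Number of Coordinates

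The next lemma is the reverse inequality described in the introduction. The quantity $-G'(0)$ is the Gaussian surface area gained when a new constraint removes probability $\Delta$ from a polyhedron.

**Lemma A.2:** *Let $W_1,\dots,W_t$ be jointly normal with standard margins and nonsingular covariance. For $c,d_1,\dots,d_{t-1}\le y$, define*

$$
G(x)=\Pr(W_t\ge c+x,\ W_u<d_u+x\text{ for all }u<t),\qquad \Delta=G(0).
$$

*If $(y,y)\in\Omega_\Delta$, then $-G'(0)\le D_\Delta(y,y)$.*

We reduce the problem to the plane by Ehrhard symmetrization, a strategy that Latała and Oleszkiewicz (1999) used for dilations of symmetric sets. The comparison with lines in Step 2 is related to Barthe and Ivanisvili's (2019) treatment of (A.1).

*Proof.* **Step 1: Reduction to a concave curve.** For $u<t$, write $W_u=\varrho_uW_t+s_uZ_u$, where $s_u=\sqrt{1-\varrho_u^2}$ and $Z$ is independent of $W_t$. Let $H$ be the function in (A.2) for this $Z$. It is smooth and nondecreasing in each argument. Define

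$$
b_u(v)=\frac{d_u-\varrho_uv}{s_u},\qquad h(v)=H(b(v)),\qquad w_u(v)=\frac{\partial_uH(b(v))}{s_u}\ge0.
$$

By (A.2), $h$ is concave and

$$
\sum_uw_us_u\ge1,\qquad \sum_uw_u\varrho_u=-h'. \tag{A.3}
$$

Conditioning on $W_t$ gives $\Delta=\int_c^\infty\phi(v)\Phi(h(v))\,dv$. We call this integral the *mass* of $h$. Differentiating $G$ under the integral gives $-G'(0)=F-\Gamma$, where

$$
F=\phi(c)\Phi(h(c)),\qquad \Gamma=\int_c^\infty\phi(v)\phi(h(v))\sum_uw_u(v)\,dv.
$$

The differentiation is justified because $\phi(h)w_u\le\phi(0)/s_u$.

For $r\in(-1,1)$, let $d(r)$ solve $J(c,d(r),r)=\Delta$, and put

$$
\ell_r(v)=\frac{d(r)-rv}{\sqrt{1-r^2}}.
$$

These are all the lines of mass $\Delta$. Write $F_r=-J_c$ and $\Gamma_r=J_d$ at $(c,d(r),r)$, so that

$$
F_r=\phi(c)\Phi(\ell_r(c)),\qquad \Gamma_r=\int_c^\infty\phi(v)\phi(\ell_r(v))\sqrt{1+\ell_r'^2}\,dv.
$$

Since $d(r)$ increases in $r$, Lemma A.1 shows that $F_r-\Gamma_r$ is nondecreasing in $r$. Two distinct lines of equal mass must cross to the right of $c$, so $\ell_r(c)$ is strictly increasing in $r$.

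**Step 2: Comparison with the line of equal initial height.** As the slope of a line through $(c,h(c))$ ranges over $\mathbb R$, its mass ranges over $(0,\bar\Phi(c))$. Hence some $r_0$ has $\ell_{r_0}(c)=h(c)$. Each $(\varrho_u,s_u)$ is a unit vector, so (A.3) and the triangle inequality give $\sum_uw_u\ge\sqrt{1+h'^2}$.

Apply (A.1) to the function equal to $\ell_{r_0}$ on $(-\infty,c)$ and to $h$ on $[c,\infty)$. Its right side is the same as for $\ell_{r_0}$, for which equality holds. Cancelling the common integral over $(-\infty,c)$ gives $\Gamma\ge\Gamma_{r_0}$. Since $F=F_{r_0}$,

$$
F-\Gamma\le F_{r_0}-\Gamma_{r_0}. \tag{A.4}
$$

**Step 3: Comparison with the most correlated coordinate.** Let $\bar r=\max_{u<t}\varrho_u$. We claim that

$$
F-\Gamma\le F_{\bar r}-\Gamma_{\bar r}. \tag{A.5}
$$

If $r_0\le\bar r$, this follows from (A.4). Suppose instead that $r_0>\bar r$, so that $h(c)>\ell_{\bar r}(c)$ and $F>F_{\bar r}$.

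If $\bar r\le0$, then (A.3) gives

$$
-h'=\sum_uw_us_u\frac{\varrho_u}{s_u}\le\frac{\bar r}{\sqrt{1-\bar r^2}}=-\ell_{\bar r}'.
$$

Then $h>\ell_{\bar r}$ throughout $[c,\infty)$, which contradicts equality of their masses. Hence $\bar r>0$, and (A.3) gives $\sum_uw_u\ge-h'/\bar r$. Integrating by parts,

$$
\Gamma\ge\frac{F-M}{\bar r},\qquad\text{where } M=\int_c^\infty v\,\phi(v)\Phi(h(v))\,dv.
$$

For $\ell_{\bar r}$, the same relation holds with equality. Denote its corresponding integral by $M_{\bar r}$.

The function $h-\ell_{\bar r}$ is concave and positive at $c$, and the two masses agree. It therefore changes sign exactly once, from positive to negative, at some $v_0$. Consequently

$$
M-M_{\bar r}=\int_c^\infty(v-v_0)\phi(v)\{\Phi(h(v))-\Phi(\ell_{\bar r}(v))\}\,dv\le0.
$$

Combining these facts with $0<\bar r<1$ proves (A.5):

$$
F-\Gamma\le\frac{M-(1-\bar r)F}{\bar r}\le\frac{M_{\bar r}-(1-\bar r)F_{\bar r}}{\bar r}=F_{\bar r}-\Gamma_{\bar r}.
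$$

**Step 4: Raising the thresholds.** Choose $u$ with $\varrho_u=\bar r$. Dropping the other constraints gives $\Delta\le J(c,d_u,\bar r)$, so $d(\bar r)\le d_u\le y$. By (A.5) and Lemma A.1,

$$
-G'(0)\le D_\Delta(c,d(\bar r))\le D_\Delta(y,y).\qquad∎
$$

### A.3 Proof of Lemma 1

Part a is the second statement in (A.2).

For part b, put $c=y-\delta_t$. Given $W_t\ge c$, the variable $W_t$ has the law of $q(c)=\bar\Phi^{-1}(\xi\bar\Phi(c))$, where $\xi$ is uniform on $(0,1)$. We have $q'(c)=\lambda(c)/\lambda(q(c))\in(0,1]$. Write $W_u=\varrho_uW_t+\tilde Z_u$, with $\tilde Z$ independent of $W_t$ and $\xi$. Then

$$
\frac{G_t(y)}{\bar\Phi(y-\delta_t)}=\Pr\big(\tilde Z_u<y-\delta_u-\varrho_u\,q(y-\delta_t)\text{ for all }u<t\big).
$$

Every threshold on the right is nondecreasing in $y$, so the ratio is nondecreasing. For $\delta\le\delta_t$, multiply it by $\bar\Phi(y-\delta_t)/\bar\Phi(y-\delta)$, which is nondecreasing because $\lambda$ increases. (A related monotonicity for densities of Gaussian maxima appears in Chernozhukov, Chetverikov, and Kato, 2015.)

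For part c, first let $\eta=-1$, so that $G^*(y)=\min\{\bar\Phi(y-\delta),\Phi(y)\}$. Since $G_t\le\Phi$, the hypothesis gives $G_t(y_0)>\bar\Phi(y_0-\delta)$. Since $G_t(y_0)\le\bar\Phi(y_0-\delta_t)$, we have $\delta<\delta_t$. Part b then gives $G_t(y)>\bar\Phi(y-\delta)\ge G^*(y)$ for $y\ge y_0$.

Now let $\delta=0$ and $|\eta|<1$, and assume that $W$ is nonsingular. Suppose $G_t(y_1)<G^*(y_1)$ for some $y_1>y_0$. Let $y_2$ be the last point in $[y_0,y_1]$ at which the two functions agree. On $[y_2,y_1]$ we have $0<G_t\le G^*$, so the equation $G_t(y)=J(y,y,r(y))$ defines a differentiable function $r(y)\in[\eta,1)$. Differentiation gives

$$
G_t'(y)=-D_{G_t(y)}(y,y)+J_r\,r'(y).
$$

Lemma A.2 and $J_r<0$ imply $r'(y)\le0$. This contradicts $r(y_2)=\eta<r(y_1)$.

If $W$ is singular, apply this result to $\sqrt{1-\nu}\,W+\sqrt\nu\,W'$, where $W'$ is an independent standard Gaussian vector. The corresponding functions converge pointwise to $G_t$ as $\nu\downarrow0$. The strict inequality at $y_0$ holds for small $\nu$, and the conclusion passes to the limit. ∎

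## Appendix B: Pooling and Specification Tests

### B.1 Proof of Proposition 1

Let $c$ be the common threshold. Let $F_t$ and $f_t$ be the distribution function and density of $\max_{u\le t}V_u$, and define

$$
k_t(q)=\frac{f_t(F_t^{-1}(q))}{\phi(\Phi^{-1}(q))},\qquad \kappa_t=k_t(1-\bar p_t).
$$

Gaussian integration by parts gives $\bar m_t=\mu+bf_t(c)/\bar p_t=\mu+b\kappa_t\lambda(z_t)$, where $b=\sigma\rho$. The quantity $k_t(q)$ is the derivative of $\Phi^{-1}\circ F_t$ at $F_t^{-1}(q)$, so it is nonincreasing in $q$ by (A.2).

It is also nondecreasing in $t$. For independent standard normals, let $x$ solve $\Phi(x)^t=q$. The density of their maximum at its $q$ quantile is

$$
tq\lambda(-x)=\frac{-q\log q}{\int_0^\infty\lambda(-x-w)/\lambda(-x)\,dw}.
$$

This increases in $x$, and hence in $t$, because $(\log\lambda)''=\lambda'-1<0$. A pointwise ordering of densities at equal quantiles is the dispersive order. Lewis and Thompson (1981) prove that this order is preserved by adding an independent variable with a log-concave density. The claim follows because $\max_{u\le t}V_u$ is distributed as an independent $N(0,r)$ variable plus $\sqrt{1-r}$ times a maximum of $t$ independent standard normals.

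Thus $\kappa_t$ is nondecreasing. For $s<t$, the line through the points for periods $s$ and $t$ has intercept

$$
\mu+b\,\frac{\lambda(z_s)\lambda(z_t)}{\lambda(z_s)-\lambda(z_t)}(\kappa_t-\kappa_s)\ \ge\ \mu.
$$

By the Cauchy–Binet formula, a weighted least squares line is a convex combination of the lines through pairs of points. ∎

### B.2 Proof of Proposition 2

Fix $m_1\in(1-\zeta,1)$ and $\rho=1/2$. The true model has all thresholds equal to a large number $c$. The competing fixed-aversion model has correlation $x_0=c^{-2}$. Both use the intercepts $\beta(x)$ that reproduce $m_1$.

For $x\in\{\rho,x_0\}$, write

$$
M_x(v)=\Pr(Y^*=1\mid V_1=v)=\Phi\left(\alpha_x+\frac{x(v-c)}{\sqrt{1-x^2}}\right).
$$

Given $V_1\ge c$, the excess $V_1-c$ has mean $(1+o(1))/c$ and second moment $O(c^{-2})$. Hence $\alpha_x\to\Phi^{-1}(m_1)$ as $c\to\infty$. Since $\beta(x)=\alpha_x\sqrt{1-x^2}-xc$, the true mean tends to zero and the competing mean tends to $m_1$.

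The interval $I=[\bar\Phi^{-1}(Tp_1),c]$ has length $O(1/c)$. Taylor expansion therefore gives constants $0<C_1<C_2$, depending only on $m_1$ and $T$, such that for large $c$,

$$
C_1x/c\ \le\ m_1-M_x(v)\ \le\ C_2x/c\qquad\text{for all }v\in I. \tag{B.1}
$$

Any process with thresholds $c$ has $\bar p_T\le Tp_1$, so every $z_t$ lies in $I$. A competing model with the same response rates thus predicts $m_1-m_t\in[C_1c^{-3},C_2c^{-3}]$ for every $t\ge2$.

We construct the true process one period at a time. Write $V_u=\rho\epsilon+\omega W_u$ as before. Given the first $t-1$ periods, set $W_t=\eta W_1+\sqrt{1-\eta^2}\,Z_t$, where $Z_t$ is a new independent standard normal and $\eta\in[0,1)$. Then $p_t>0$. Both the true $m_t$ and the competing model's prediction are continuous in $\eta$.

At $\eta=0$, the conditional probability of an earlier response given $V_t\ge c$ is at most $T\bar\Phi(c\sqrt{8/5})/\bar\Phi(c)=o(c^{-3})$. Since $\mathbb E[Y^*\mid V_t\ge c]=m_1$, we have $m_1-m_t=o(c^{-3})$. The true $m_t$ therefore exceeds the prediction.

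Now hold $c$ fixed and let $\eta\uparrow1$, so that $p_t\to0$. The second-chance benchmark eventually has $c^*=c$, and its serial correlation tends to one. Write its two draws as $A-B$ and $A+B$. Then $B$ is independent of $(\epsilon,A)$ and has vanishing variance. Given a second-period response, which is the event $c-B\le A<c+B$, the variable $A$ converges to $c$ in probability. Hence $m_t^{\rm sc}\to M_\rho(c)$. By Theorem 1b and (B.1),

$$
\liminf_{\eta\uparrow1}\,(m_1-m_t)\ge C_1/(2c)>C_2c^{-3}.
$$

The true $m_t$ therefore falls below the prediction for $\eta$ near one.

These estimates are uniform over the choices made in earlier periods, so one sufficiently large $c$ works for all $t\le T$. In each period, the intermediate value theorem gives an $\eta$ at which the two values agree. The two models then share every $p_t$ and $m_t$, and so have the same observable distribution. ∎
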